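# PAIR AND BLOCK MIXING CONDITIONS FOR THE OPTIMAL UNIFORM RATE OF LOCAL AVERAGE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

> Consider a stationary series $(\mathbf X_t,Y_t)$ in $\mathbb R^d\times\mathbb R$ with a Lipschitz conditional mean, standard bounds on the design densities and a bounded conditional moment of order $v>d+2$. Suppose that pairs of observations mix at the rate $p^{-\rho}$ and that blocks mix at the rate $p^{-\kappa}$. If $\rho>v(d+1)/(v-d-2)$ and $\kappa>\max(d,2)$, local averages attain the optimal uniform rate $(n^{-1}\log n)^{1/(d+2)}$ almost surely on compact sets. The first bound cannot be lowered in any dimension. For $d\ge2$ the second cannot be lowered either, even for bounded, pairwise independent data. For $d\ge2$ this determines the critical mixing exponent in a theorem of Tran (1993).

*Key words and phrases.* Nonparametric regression, local average, strong mixing, pairwise independence, uniform convergence.

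## 1. Introduction.

Consider a strictly stationary sequence $\mathbf Z_t=(\mathbf X_t,Y_t)$, $t\in\mathbb Z$, in $\mathbb R^d\times\mathbb R$. The function to be estimated is $\theta(\mathbf x)=E(Y_0\mid\mathbf X_0=\mathbf x)$. For $I\subset\mathbb Z$, write $\mathcal F(I)$ for the σ-field generated by $\{\mathbf Z_t:t\in I\}$. Dependence is measured by
$$\alpha(\mathcal F,\mathcal G)=\sup\{|P(F\cap G)-P(F)P(G)|:F\in\mathcal F,\ G\in\mathcal G\}.$$
For positive integers $m,p$, put
$$\alpha(m,p)=\alpha\big(\mathcal F([1,mp]),\ \mathcal F([(m+1)p+1,(m+2)p])\big).$$

**DEFINITION 1.1.** The series has *pair exponent* $\rho$ if, for some $C$ and all $p\ge1$,
$$\alpha(\mathcal F(\{0\}),\mathcal F(\{p\}))\le Cp^{-\rho}.\tag{1.1}$$
It has *block exponent* $\kappa$ if, for some $C$, some $A\ge0$ and all $m,p\ge1$,
$$\alpha(m,p)\le Cm^Ap^{-\kappa}.\tag{1.2}$$

**DEFINITION 1.2** [Tran (1993)]. Let $\rho>0$ and $a,b\ge0$. The series is *strong mixing in the locally transitive sense*, written SMLT$(\rho,a,b)$, if (1.1) holds and
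$$\alpha(m,p)\le C(mp+p)^a(mp)^bp^b\,p^{-\rho}.$$

Such a series has pair exponent $\rho$ and block exponent $\rho-a-2b$. We call a series *strongly mixing with exponent* $\rho$ if
$$\alpha(p):=\alpha\big(\mathcal F((-\infty,0]),\mathcal F([p,\infty))\big)\le Cp^{-\rho}.$$
It is then SMLT$(\rho,0,0)$.

Let $\delta_n=(n^{-1}\log n)^{1/(d+2)}$, and let $N_n(\mathbf x)$ count the times $1\le t\le n$ with $\|\mathbf X_t-\mathbf x\|\le\delta_n$. The local average $\hat\theta_n(\mathbf x)$ is the mean of the corresponding $Y_t$, and is zero if there are none. Fix a bounded open set $\mathbf U\subset\mathbb R^d$ and a compact set $\mathbf K\subset\mathbf U$, and let $\|\cdot\|_\infty$ be the supremum norm on $\mathbf K$. For independent data and Lipschitz $\theta$, the best possible rate in this norm is $\delta_n$ [Stone (1982)].

Truong and Stone (1992) obtained this rate for mixing series with bounded responses. Tran (1993) replaced boundedness by a moment of order $v>d+2$. He proved that $\|\hat\theta_n-\theta\|_\infty=O(\delta_n)$ a.s. for SMLT$(\rho,a,b)$ series with
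$$\rho>\frac{2v(d+2)a+2\{v(d+3)-d-2\}b+(9d+7)v+2d^2+7d+6}{2(v-d-2)}.\tag{1.3}$$
For the bound in probability, he needed (1.3) with $(7d+3)v$ in place of $(9d+7)v$.

Under regularity assumptions weaker than his, we show that for $d\ge2$ the critical exponent for both conclusions is
$$\rho^*=\max\{\rho_0,\ a+2b+d\},\qquad\text{where }\rho_0=\frac{v(d+1)}{v-d-2}.\tag{1.4}$$
The rate holds almost surely when $\rho>\rho^*$, and it can fail in probability when $\rho<\rho^*$. For $d=1$ the same is true if $a+2b\le6/(v-3)$. In the remaining cases with $d=1$ we locate the critical exponent only within an interval of length at most one.

The two terms in (1.4) have different sources. The tails of $Y_t$ constrain only the pair exponent, while the block exponent has only to exceed $\max(d,2)$, whatever the values of $v$ and $A$.

Later work on uniform rates for kernel methods includes Liebscher (1996), Masry (1996), Bosq (1998), Hansen (2008), Kristensen (2009) and, for fixed designs, Matsuoka and Torrent (2026). These authors assume ordinary strong mixing, so that one exponent governs both pairs and blocks. For bounded responses, a fixed compact set and the bandwidth $\delta_n$, the conditions of Hansen's Theorem 2 for Lipschitz kernels amount to $\rho>3d+1$ and give a bound in probability. For local averages we need $\rho>d+1$ and obtain an almost sure bound. Chen and Christensen (2015) reach the optimal rate with series estimators, assuming absolutely regular regressors and martingale difference errors. Johannes and Subba Rao (2007) study kernel estimation under a condition on pairs alone. We know of no earlier result that identifies separate thresholds for pairs and blocks.

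Several ingredients come from earlier work. The variance bound and the bracketing of balls follow Truong and Stone (1992) and Tran (1993). The number $\rho_0$ is familiar from moment inequalities of order $d+2$ for a single strongly mixing sum [Rio (2017), Chapter 6]. Blocking on many scales appears in Merlevède, Peligrad and Rio (2011). The principle that a large sum needs either one very large piece or several moderately large ones goes back to Hoffmann-Jørgensen (1974). Stationary pairwise independent counterexamples to the central limit theorem were given by Janson (1988) and Bradley (1989).

The main new step is Lemma 3.4. A cluster of observations in a small cell creates positive covariance between the cell counts of separated blocks. The pair condition forces ordinary configurations to cancel this covariance, and the block condition limits how much they can cancel. As a result, clusters are rarer than either condition alone would imply.

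Section 2 states the assumptions and results. Section 3 proves the upper bound, and Section 4 constructs the counterexamples. Two lemmas on mixing coefficients are proved in the Appendix.

**EXAMPLE 1.1.** For $d=2$ and $v=8$, condition (1.3) reads $\rho>8a+9b+28.5$, whereas $\rho^*=\max\{6,a+2b+2\}$. For any $d\ge2$, as $v\to\infty$, the right side of (1.3) tends to $(d+2)a+(d+3)b+(9d+7)/2$, whereas $\rho^*$ tends to $d+\max\{1,a+2b\}$.

## 2. Assumptions and main results.

**ASSUMPTION 1.** The function $\theta$ is Lipschitz on $\mathbf U$.

**ASSUMPTION 2.** The vector $\mathbf X_0$ has a density that lies between two positive constants on $\mathbf U$.

**ASSUMPTION 3.** For some integer $j_*\ge1$, the pairs $(\mathbf X_0,\mathbf X_j)$, $j\ge j_*$, have densities that are bounded on $\mathbf U\times\mathbf U$ uniformly in $j$.

**ASSUMPTION 4.** For some $v>d+2$, $\ \sup_{\mathbf x\in\mathbf U}E(|Y_0|^v\mid\mathbf X_0=\mathbf x)<\infty$.

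**REMARK 2.1.** These conditions follow from those of Tran (1993), who also takes $j_*=1$ and bounds the joint densities from below. Allowing $j_*>1$, as in Hansen (2008), admits autoregressions of order $d\ge2$, in which neighboring regressors share coordinates.

**THEOREM 2.1.** *Let Assumptions 1–4 hold. Suppose that the series has pair exponent $\rho>\rho_0$ and block exponent $\kappa>\max(d,2)$. Then there are $C,\eta>0$ such that, for all $n\ge2$,*
$$P\Big[\sup_{n'\ge n}\delta_{n'}^{-1}\|\hat\theta_{n'}-\theta\|_\infty>C\Big]\le Cn^{-\eta}.\tag{2.1}$$
*In particular, $\limsup_n\delta_n^{-1}\|\hat\theta_n-\theta\|_\infty\le C$ a.s.*

**THEOREM 2.2.** *Let $d\ge1$, $v>d+2$, $\mathbf U=(-1,1)^d$ and $\mathbf K=[-1/2,1/2]^d$. In each case below there is a stationary series that satisfies Assumptions 1–4, is strongly mixing with exponent $\lambda$, and has*
$$\limsup_{n\to\infty}P\big[\|\hat\theta_n-\theta\|_\infty>n^\eta\delta_n\big]>0\quad\text{for some }\eta>0.\tag{2.2}$$

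(i) *$0<\lambda<\rho_0$.*

(ii) *$0<\lambda<d$. In this case the $\mathbf Z_t$ can be taken pairwise independent, with $|Y_t|\le2$.*

These series also satisfy the stronger regularity assumptions of Tran (1993).

**COROLLARY 2.1.** *Consider SMLT$(\rho,a,b)$ series satisfying Assumptions 1–4.*

(i) *If $\rho>\max\{\rho_0,\ a+2b+\max(d,2)\}$, then (2.1) holds.*

(ii) *If $\rho<\rho^*$, then (2.2) holds for some such series, with $\mathbf U$ and $\mathbf K$ as in Theorem 2.2.*

*The two bounds coincide if $d\ge2$, or if $d=1$ and $a+2b\le6/(v-3)$.*

PROOF. Part (i) is Theorem 2.1 with $\kappa=\rho-a-2b$. If $\rho<\rho_0$, apply Theorem 2.2(i) with $\lambda=\rho$. If $\rho<a+2b+d$, apply Theorem 2.2(ii) with $\max(0,\rho-a-2b)<\lambda<d$. Then (1.1) is trivial and $\alpha(m,p)\le Cp^{a+2b-\rho}$, so the series is SMLT$(\rho,a,b)$. □

**REMARK 2.2.** Taking $m=1$ in (1.2) shows that a block exponent is also a pair exponent. If (1.2) is the only dependence assumption, Theorems 2.1 and 2.2(i) therefore show that the critical value of $\kappa$ is $\rho_0$ in every dimension. For $d\ge2$, adding the pair condition with $\rho>\rho_0$ lowers this critical value to $d$.

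**REMARK 2.3.** We do not settle the boundary cases $\rho=\rho_0$ and $\kappa=d$, or the range $1\le\kappa\le2$ when $d=1$. Theorem 2.2 concerns $\hat\theta_n$ and is not a lower bound for all estimators.

## 3. Preliminaries and proof of the main result.

The hypotheses of Theorem 2.1 are in force in this section. The constant $C$ may change from line to line. Put
$$\varepsilon_t=Y_t-\theta(\mathbf X_t),\qquad W_t=(1+|\varepsilon_t|)\mathbf 1(\mathbf X_t\in\mathbf U).$$
For a Borel set $B\subset\mathbf U$ of volume $|B|$, Assumptions 1, 2 and 4 give
$$E[W_0^v\mathbf 1(\mathbf X_0\in B)]\le C|B|.\tag{3.1}$$
The same bound holds for lower powers of $W_0$, since $W_0\ge1$ when $\mathbf X_0\in\mathbf U$. We say that a function $g$ is *carried by* $B$ if $|g(\mathbf Z_0)|\le W_0\mathbf 1(\mathbf X_0\in B)$. For an interval $I$ of integers, write
$$S_I(g)=\sum_{t\in I}\{g(\mathbf Z_t)-Eg(\mathbf Z_t)\}.$$

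We use two known covariance inequalities. The first is due to Davydov (1968), and the second to Dehling and Philipp (1982).

**LEMMA 3.1.** *Let $V$ be $\mathcal F$-measurable and $V'$ be $\mathcal G$-measurable. There is an absolute constant $C$ with the following properties.*

(i) *For real $V,V'$, $\ |\operatorname{cov}(V,V')|\le C\|V\|_v\|V'\|_v\,\alpha(\mathcal F,\mathcal G)^{1-2/v}$.*

(ii) *If $V,V'$ take values in a separable Hilbert space and have norm at most $z$, then $|E\langle V,V'\rangle-\langle EV,EV'\rangle|\le Cz^2\alpha(\mathcal F,\mathcal G)$.*

**LEMMA 3.2.** *If $g$ is carried by $B$ and $I$ has length $k$, then $ES_I(g)^2\le Ck|B|$.*

PROOF. Write $g_t=g(\mathbf Z_t)$. By (3.1), each covariance is at most $C|B|$ in absolute value, $\|g_0\|_v^2\le C|B|^{2/v}$ and $(Eg_0)^2\le C|B|^2$. For $j\ge j_*$, Hölder's inequality and Assumption 3 give $E|g_0g_j|\le C|B|^{2/v}|B|^{2(1-2/v)}$. Together with Lemma 3.1(i), this yields
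$$|\operatorname{cov}(g_0,g_j)|\le C|B|^{2/v}\min(|B|^2,j^{-\rho})^{1-2/v}.$$
Since $\rho>\rho_0>2v/(v-2)$, the sum over $j\ge j_*$ is at most $C|B|^{2-2/v-2/\rho}\le C|B|$. □

Because $\kappa>\max(d,2)$, we can fix $\beta\in(0,1)$ and then an integer $r$ such that
$$(2-\beta)(\kappa+1)>2d+2,\qquad(d+1-\beta)(\kappa+1)>3d+3,\qquad r\beta>d+2.\tag{3.2}$$
Let $h$ be a large integer, let $M$ run through the powers of 2, and set
$$n=M^h,\qquad L=n^{1/(d+2)},\qquad\delta=\delta_n.$$
Then $\delta L=(\log n)^{1/(d+2)}$ and $(n\delta^d\log n)^{1/2}=n\delta^{d+1}\ge L$.

All statements below are for $h$ sufficiently large and then $M$ sufficiently large. Constants $C$ may depend on $h$. A quantity is *negligible* if it is at most $CM^cL^{-\eta}$, where $c$ and $\eta>0$ do not depend on $h$. Since $M=L^{(d+2)/h}$, any finite collection of negligible bounds decays like a negative power of $n$ once $h$ is large.

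For $k\in\{1,M,\dots,M^h\}$, divide $\{1,\dots,n\}$ into consecutive intervals of length $k$, called *$k$-blocks*. The $k$-blocks inside an $Mk$-block are its *children*. A family of $k$-blocks is *separated* if its members are children of one block and no two are adjacent. A *$k$-run* is a union of consecutive children of one $Mk$-block.

**LEMMA 3.3.** *Let $I_1,\dots,I_m$ be separated $k$-blocks, listed from left to right. For $2\le j\le m$,*
$$\alpha\big(\mathcal F(I_1\cup\dots\cup I_{j-1}),\mathcal F(I_j)\big)\le CM^Ak^{-\kappa}.\tag{3.3}$$
*If each $V_j$ is $\mathcal F(I_j)$-measurable and takes at most $q$ values, then the law of $(V_1,\dots,V_m)$ is within $CmqM^Ak^{-\kappa}$ of the product of its marginals in total variation.*

The proof is in the Appendix.

Partition $\mathbb R^d$ into half-open cubes of side $1/L$. Their nonempty intersections with $\mathbf U$ are called *cells*, and there are at most $CL^d$ of them. Given a level $y$ with $1\le y\le L/M^3$, put
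$$\ell=\frac{L}{M^3y}\ge1,\qquad T_Q(I)=\#\{t\in I:\mathbf X_t\in Q,\ W_t\ge y\}$$
for each cell $Q$.

**LEMMA 3.4.** *Let $k\le L^{2-\beta}$ and let $I_1,\dots,I_r$ be separated $k$-blocks. Let $D$ be the event that some cell $Q$ has $T_Q(I_j)\ge\ell$ for all $j\le r$. Then $(n/k)P(D)$ is negligible, uniformly in $y$, $k$ and the blocks.*

PROOF. Fix $\sigma$ and $\tau$ with
$$\frac{d+2}{\rho+1}<\sigma<\frac{v-d-2}{v-1},\qquad\frac{d+2}{\kappa+1}<\tau<\frac{d+1}{2}.\tag{3.4}$$
The first interval is nonempty exactly when $\rho>\rho_0$. The second is nonempty because $\kappa>2$.

Let $T=(T_Q(I_1))_Q$ and $\tilde T=(T_Q(I_2))_Q$. These Euclidean vectors have the same law. Put $\Sigma=\sum_QT_Q$. By (3.1),
$$ET_Q\le CkL^{-d}y^{-v},\qquad E\Sigma\le Cky^{-v}.\tag{3.5}$$
We may assume $k\ge\ell$, since otherwise $D$ is empty.

*Case 1: $\ell\le L^\sigma$.* Markov's inequality gives $P(D)\le E\Sigma/\ell\le CkM^{3v}L^{-v}\ell^{v-1}$. Hence
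$$(n/k)P(D)\le CM^{3v}L^{d+2-v+\sigma(v-1)},$$
which is negligible by (3.4).

*Case 2: $k\ge L^\tau$.* If $T_Q\ge\ell$, then $\sum_{t\in I_1}W_t\mathbf 1(\mathbf X_t\in Q)\ge L/M^3$. This sum has mean at most $CkL^{-d}\le CL^{1-\beta}\le L/(2M^3)$. Lemma 3.2 and Chebyshev's inequality, summed over the cells, give
$$P[\max_QT_Q\ge\ell]\le CkM^6L^{-2}\le CM^6L^{-\beta}.$$
Apply Lemma 3.3 to the indicators of the events $\{\max_QT_Q(I_j)\ge\ell\}$. This yields
$$(n/k)P(D)\le CM^{6r}L^{d+2-r\beta}+CM^AL^{d+2-\tau(\kappa+1)},$$
which is negligible by (3.2) and (3.4).

*Case 3: $L^\sigma<\ell\le k<L^\tau$.* Write $d_*=\max(d,2)$. Fix $\zeta$ with $0<\zeta<\min\{\sigma,\ d+1-2\tau,\ \sigma(\kappa-d_*)/2\}$, and put
$$s=L^\zeta(1+k^2L^{-d}y^{-1}),\qquad H=L^\zeta ky^{-d-2}.$$
We have $s/\ell\le L^{\zeta-\sigma}+M^3L^{\zeta+2\tau-d-1}$. Thus $2j_*\le s\le\ell/2$, and $H\ge2E\Sigma$ by (3.5). Define
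$$T_Q'=\min(T_Q,s)\,\mathbf 1(\Sigma\le H),$$
and define $\tilde T'$ from $\tilde T$ in the same way. Then $0\le T'_Q\le T_Q$ and $\|T'\|^2\le sH$.

Every term $T_Q\tilde T_Q-T'_Q\tilde T'_Q$ is nonnegative, and on $D$ one of them is at least $\ell^2-s^2$. Therefore
$$\tfrac34\ell^2P(D)\le E\langle T,\tilde T\rangle-E\langle T',\tilde T'\rangle.\tag{3.6}$$

Each observation contributes to $T$ or $\tilde T$ a vector of norm at most one. Applying Lemma 3.1(ii) and (1.1) to each of the $k^2$ pairs of times, we get
$$E\langle T,\tilde T\rangle\le\|ET\|^2+Ck^{2-\rho}.$$
Applying Lemma 3.1(ii) and (3.3) to the two whole blocks, we get
$$E\langle T',\tilde T'\rangle\ge\|ET'\|^2-CM^Ak^{-\kappa}sH.$$
Also $\|ET\|^2-\|ET'\|^2\le2\Delta\max_QET_Q$, where $\Delta=\sum_QE(T_Q-T'_Q)$. By (3.5) and (3.6),
$$\ell^2P(D)\le C\{k^{2-\rho}+M^Ak^{-\kappa}sH+kL^{-d}y^{-v}\Delta\}.\tag{3.7}$$

To bound $\Delta$, note that
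$$\Delta\le\sum_QE(T_Q-s)_++E[\Sigma\mathbf 1(\Sigma>H)].$$
If $T_Q>s$, the times counted by $T_Q$ form at least $T_Q(T_Q-2j_*)\ge s(T_Q-s)$ ordered pairs at distance $j_*$ or more. By Assumption 3, the expected number of such pairs over all cells is at most $Ck^2L^{-d}$. Hence
$$\sum_QE(T_Q-s)_+\le Ck^2L^{-d}/s\le CyL^{-\zeta}.$$

Next, $\Sigma$ is a sum of $k$ indicators of events with probability at most $Cy^{-v}$. By (1.1),
$$\operatorname{var}\Sigma\le Ck\Big\{y^{-v}+\sum_{j\ge1}\min(y^{-v},j^{-\rho})\Big\}\le Cky^{-v(1-1/\rho)}\le Cky^{-d-2},$$
where the last step uses $\rho>v/(v-d-2)$. On $\{\Sigma>H\}$ we have $\Sigma\le4(\Sigma-E\Sigma)^2/H$, because $H\ge2E\Sigma$. Thus $E[\Sigma\mathbf 1(\Sigma>H)]\le CL^{-\zeta}$, and so $\Delta\le CyL^{-\zeta}$.

Finally, multiply (3.7) by $n/(k\ell^2)=M^6L^dy^2/k$, and ignore constant factors. The first term becomes
$$nk^{1-\rho}\ell^{-2}\le n\ell^{-\rho-1}\le L^{d+2-\sigma(\rho+1)}.$$
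Since $L/y=M^3\ell\le M^3k$, the second is at most
$$M^{A+6}L^{2\zeta}k^{-\kappa}\{(L/y)^d+k^2\}\le2M^{A+6+3d}L^{2\zeta-\sigma(\kappa-d_*)}.$$
The third is at most $M^6y^{3-v}L^{-\zeta}\le M^6L^{-\zeta}$. All three are negligible. □

Let $p_1$ and $p_2$ be the largest powers of $M$ not exceeding $L^{2-\beta}$ and $L^{d+1-\beta}$, respectively. Thus $p_1\le p_2<n$.

**LEMMA 3.5.** *Outside an event of negligible probability, every $p_1$-block $I$ and every cell $Q$ satisfy*
$$\sum_{t\in I}W_t\mathbf 1(\mathbf X_t\in Q)\le CLM^{-2}\log n.$$

PROOF. Discard the event $\{\max_{1\le t\le n}W_t>L/M^3\}$, whose probability is at most $CM^{3v}L^{d+2-v}$. Discard also the events $D$ of Lemma 3.4 for all levels $y\in\{1,2,4,\dots\}$ with $y\le L/M^3$, all $k\le p_1$ and all separated families of $r$ blocks. For each $k$ there are at most $(n/k)M^{r-1}$ families, so the total discarded probability is negligible.

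Fix $y$ and $Q$. We claim that every $M^i$-block $I$ with $M^i\le p_1$ satisfies
$$T_Q(I)\le(4r)^iM\ell.$$
This is clear for $i=0$. For $i\ge1$, fewer than $2r$ children of $I$ have $T_Q\ge\ell$, since otherwise every second one of them would form a separated family. By induction,
$$T_Q(I)\le2r(4r)^{i-1}M\ell+M\ell\le(4r)^iM\ell.$$
Hence $yT_Q(I)\le(4r)^hL/M^2$ for each $p_1$-block. There are at most $C\log n$ levels, and $W_t\le2\sum_yy\mathbf 1(W_t\ge y)$. Summing over the levels proves the lemma. □

The next lemma passes from short blocks to long ones. It treats at most $M$ blocks at a time, which is why $A$ does not affect the threshold.

**LEMMA 3.6.** *Let $\mathcal G$ be a class of at most $n^3$ functions, each carried by a set of volume at most $C\delta^d$. Let $p<n$ be a power of $M$, and let $u>0$. Outside an event of probability at most*
$$Cn^{-1}+C(\#\mathcal G)M^{A+3}np^{-\kappa-1},\tag{3.8}$$
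*the following holds. If $|S_I(g)|\le u$ for all $p$-blocks $I$ and all $g\in\mathcal G$, then*
$$|S_J(g)|\le C\{u(\log n)^h+(Mk\delta^d\log n)^{1/2}\}\tag{3.9}$$
*for all $g\in\mathcal G$ and all $k$-runs $J$ with $p\le k<n$.*

PROOF. Fix $g$, a $k$-run $J$ and a number $z\ge(Mk\delta^d/\log n)^{1/2}$. For each $k$-block $I\subset J$, let $V_I$ be $S_I(g)\mathbf 1(|S_I(g)|\le z)$ rounded toward zero to a multiple of $z/M$. Then $V_I$ takes at most $2M+1$ values and $|V_I|\le z$. By Lemma 3.2 and $ES_I(g)=0$,
$$EV_I^2\le\frac{Cz^2\log n}{M},\qquad|EV_I|\le\frac{ES_I(g)^2}{z}+\frac zM\le\frac{Cz\log n}{M}.$$

The blocks in $J$ split into two separated families. For independent copies of the $V_I$ in either family, Bernstein's inequality bounds the absolute value of the sum by $Cz\log n$ with probability at least $1-2n^{-6}$. By Lemma 3.3, returning to the original variables costs at most $CM^{A+2}k^{-\kappa}$ in probability. The total rounding error is at most $z$. Hence, for a constant $C_1\ge1$ that does not depend on $z$,
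$$P\Big[\max_{I\subset J}|S_I(g)|\le z,\ |S_J(g)|>C_1z\log n\Big]\le4n^{-6}+CM^{A+2}k^{-\kappa}.\tag{3.10}$$

For $k=M^ip$, use (3.10) with $z$ equal to
$$z_k=(C_1\log n)^iu+(Mk\delta^d/\log n)^{1/2}.$$
There are at most $nM/k\le n^2$ $k$-runs. Summing (3.10) over runs, functions and scales gives (3.8).

Outside these events, a bound $z_k$ on all $k$-blocks implies a bound $C_1z_k\log n$ on all $k$-runs. Every $Mk$-block is a $k$-run, and $C_1z_k\log n\le z_{Mk}$ as soon as $M^{1/2}\ge C_1\log n$. Induction on $i$ now proves (3.9). □

**PROOF OF THEOREM 2.1.** We first apply Lemma 3.6 with $p=p_1$ to the functions $W_0\mathbf 1(\mathbf X_0\in Q)$, one for each cell. The second term of (3.8) is at most
$$CM^{A+\kappa+4}L^{2d+2-(2-\beta)(\kappa+1)},$$
which is negligible by (3.2). The sums of these functions over blocks of length at most $p_2$ have means at most $CL^{1-\beta}\le L/M^2$. Lemma 3.5 therefore allows us to take $u=CLM^{-2}\log n$. Moreover,
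$$(p_2\delta^d\log n)^{1/2}\le L^{1/2}\log n\le L/M^2.$$
Use (3.9) with $k=p_2/M$, or Lemma 3.5 itself if $p_1=p_2$. Outside an event of negligible probability, we obtain
$$\sum_{t\in I}W_t\mathbf 1(\mathbf X_t\in Q)\le CLM^{-2}(\log n)^{h+1}\tag{3.11}$$
for all $p_2$-blocks $I$ and all cells $Q$.

Let $\mathcal B$ consist of the closed balls contained in $\mathbf U$ whose centers lie in $L^{-2}\mathbb Z^d$ and whose radii are multiples of $L^{-2}$ not exceeding $2^{h+1}\delta$. Let $\mathcal G$ consist of the functions
$$g_B=\phi\,\mathbf 1(\mathbf X_0\in B),\qquad B\in\mathcal B,\quad\phi\in\{1,\varepsilon_0^+,\varepsilon_0^-\}.$$
Then $\#\mathcal G\le CL^{2d+1}\log n\le n^3$. Each ball in $\mathcal B$ meets at most $C\log n$ cells. By (3.11) and the bound on the means,
$$\sum_{t\in I}\{g(\mathbf Z_t)+Eg(\mathbf Z_t)\}\le L/M\tag{3.12}$$
for all $p_2$-blocks $I$ and all $g\in\mathcal G$.

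Apply Lemma 3.6 to $\mathcal G$ with $p=p_2$ and $u=L/M$. The bound (3.8) is negligible by the second inequality in (3.2), and the right side of (3.9) is at most $Cn\delta^{d+1}$. Every interval $[1,n']$ with $n'\le n$ is a disjoint union of at most $h$ runs at scales $k\ge p_2$ and a part of one $p_2$-block. That last part is controlled by (3.12). Hence, outside an event of negligible probability,
$$\max_{n'\le n}\ \max_{g\in\mathcal G}|S_{[1,n']}(g)|\le Cn\delta^{d+1}.\tag{3.13}$$

Now let $2^{-h}n<n'\le n$, so that $\delta\le\delta_{n'}\le2^h\delta$. Let $B$ be the closed ball of radius $\delta_{n'}$ about a point $\mathbf x\in\mathbf K$. There are $B^-,B^+\in\mathcal B$ with $B^-\subset B\subset B^+$ and
$$|B^+\setminus B^-|\le C\delta^{d-1}L^{-2}\le C\delta^{d+1}.$$
Since $\phi\ge0$, (3.1) and (3.13) give
$$|S_{[1,n']}(g_B)|\le\max_\pm|S_{[1,n']}(g_{B^\pm})|+Cn|B^+\setminus B^-|\le Cn\delta^{d+1}.$$

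Taking $\phi=1$ and using Assumption 2, we find $N_{n'}(\mathbf x)\ge n\delta^d/C$. Taking $\phi=\varepsilon_0^\pm$ and using $E(\varepsilon_0\mid\mathbf X_0)=0$, we find
$$\Big|\sum_{t=1}^{n'}\varepsilon_t\mathbf 1(\mathbf X_t\in B)\Big|\le Cn\delta^{d+1}.$$
By Assumption 1, $|\theta(\mathbf X_t)-\theta(\mathbf x)|\le C\delta_{n'}$ whenever $\mathbf X_t\in B$. Consequently $\|\hat\theta_{n'}-\theta\|_\infty\le C\delta_{n'}$ for all $n'\in(2^{-h}n,n]$.

Fix $h$ so large that the exceptional probability is at most $Cn^{-\eta}$ for some $\eta>0$. As $M$ runs through the powers of 2, the ranges $(2^{-h}n,n]$ cover all large integers, and the exceptional probabilities decrease geometrically. Summing them gives (2.1). □

## 4. Counterexamples and proof of Theorem 2.2.

We first build a series that has clusters of a single length $k\ge2$. We then combine such series over infinitely many lengths.

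Let $\nu$ be the uniform law on $\mathbf U\times\{-1,1\}$. For a multiple $q$ of 4, divide $\mathbf U$ into $q^d$ equal cubes. A *box* is a cube together with a sign, so there are $N=2q^d$ boxes. A *cluster of height $y\ge1$* is obtained by choosing a box uniformly, drawing $k$ independent uniform points from it, and multiplying their signs by $y$. We use two kinds of random $k$-tuples, called *packets*.

- A packet of *type I* is a cluster of height $y$.
- A packet of *type II* is defined when $N\ge2k$. With probability $1/N$ it is a cluster of height 1. Otherwise, $k$ boxes are sampled without replacement and one uniform point is drawn from each.

Fix a type and a number $0<w\le1$. Take mutually independent variables $\omega_t,\Gamma_t,\xi_t$, $t\in\mathbb Z$, where $\omega_t$ is Bernoulli with mean $w/k$, $\Gamma_t$ is a packet and $\xi_t$ has law $\nu$. Call $t$ a *start* if $\omega_t=1$ and $\omega_{t'}=0$ for $t-k<t'<t$. Distinct starts are at least $k$ apart. At each start $t$, place $\Gamma_t$ on the times $t,\dots,t+k-1$. At each remaining time $t$, place $\xi_t$. The resulting stationary series is called a *layer*.

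**LEMMA 4.1.** *A layer has $\alpha(p)=0$ for $p\ge2k$, and $\alpha(p)\le2w$ for all $p\ge1$. A layer of type II is pairwise independent with marginal law $\nu$, and it satisfies*
$$\alpha(p)\le C(k/N+k^4/N^2),\qquad p\ge1,$$
*with an absolute constant $C$.*

The proof is in the Appendix.

**PROOF OF THEOREM 2.2.** For $j\ge j_0$, with $j_0$ large, we define a layer with $k=2^j$. Let $\chi\in\{1,1/N\}$ be the probability that a packet is a cluster. To the layer we attach the sample size $n=\lceil4k/(w\chi)\rceil$.

In case (i) we may increase $\lambda$, so assume $d+1<\lambda<\rho_0$. Use type I with $w=k^{-\lambda}$ and $y=k^{\lambda/v}$, and let $q$ be the least multiple of 4 with $2\sqrt d/q\le\delta_n$. Here $n$ has order $k^{\lambda+1}$. The inequality $\lambda<\rho_0$ is equivalent to $1+\lambda/v>(\lambda+1)/(d+2)$.

In case (ii) use type II, with $y=1$, and put $\gamma=\min(1,d-\lambda)/2$. If $d=1$, take $q=k$ and $w=k^{\gamma-1}$. If $d\ge2$, take $w=1$ and let $q$ be the least multiple of 4 with $q^d\ge k^{d+1-\gamma}$; then $k/N+k^4/N^2\le Ck^{2\gamma-d}$. In both subcases $q\ge k$ and $n$ has order $k^{d+2-\gamma}$.

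In every case, Lemma 4.1 shows that layer $j$ has $\alpha(p)\le Ck^{-\lambda}\mathbf 1(p<2k)$. Moreover, for some $\eta>0$ and all $j\ge j_0$,
$$2\sqrt d/q\le\delta_n,\qquad k\le n\delta_n^d,\qquad ky\ge n^{2\eta+1/(d+2)}.\tag{4.1}$$

Take the layers $(\mathbf X_t^{(j)},Y_t^{(j)})$ to be independent. Let $J_t$ be i.i.d. with $P(J_t=j)=\pi_j$ proportional to $j^{-2}$, $j\ge j_0$, and let $R_t$ be i.i.d. uniform on $[1,2]$. These two sequences are independent of each other and of the layers. Define
$$\mathbf Z_t=\big(\mathbf X_t^{(J_t)},\ R_tY_t^{(J_t)}\big).$$

*Dependence.* The strong mixing coefficient of a countable family of independent processes is at most the sum of their coefficients [Bradley (2005), Section 5]. Hence
$$\alpha(p)\le C\sum_{j:\,2^{j+1}>p}2^{-j\lambda}\le Cp^{-\lambda}.$$
In case (ii), conditioning on $J_0$ and $J_t$ shows that $\mathbf Z_0$ and $\mathbf Z_t$ are independent for $t\neq0$. Also $|Y_t|\le2$ in this case.

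*Regularity.* The vector $\mathbf X_0$ is uniform on $\mathbf U$ and independent of $Y_0$, and $Y_0$ has a symmetric density. Thus $\theta=0$, and Assumptions 1 and 2 hold. In any layer, a given time is covered by a packet with probability at most $w$, and $wy^v\le1$. Hence $E|Y_0|^v\le2^{v+1}$, which gives Assumption 4.

Let $t\ge1$. Given the $J$'s and the starts, $\mathbf X_0$ and $\mathbf X_t$ are independent and uniform unless they come from one packet of type I. In that case their joint density is at most $q^d$. In case (i),
$$wq^d\le Ck^{-\lambda}n^{d/(d+2)}\le Ck^{(d-2\lambda)/(d+2)}\le C.$$
So Assumption 3 holds with $j_*=1$. The joint density is also at least $4^{-d}P(J_0\ne J_t)$ on $\mathbf U\times\mathbf U$, which is the lower bound required by Tran (1993).

*Failure of the rate.* Fix a layer $j$. For $0\le i<\lfloor n/(2k)\rfloor$, consider the event that a cluster of this layer starts in $[2ik+1,2ik+k]$. These events are independent, and each has probability $w\chi(1-w/k)^{k-1}\ge w\chi/e$. There are at least $1/(w\chi)$ of them, so at least one occurs with probability at least $1-e^{-1/e}$.

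Condition on the starts of layer $j$ and on which of its packets are clusters. Suppose that one of the above events occurs, and let $I\subset[1,n]$ be the time interval of the first corresponding cluster. Its cube and sign are uniform, independent of each other, and independent of everything outside this cluster. The center $\mathbf x$ of the cube lies in $\mathbf K$ with probability $2^{-d}$.

Condition also on such an $\mathbf x$. Each $\mathbf X_t$ with $t\notin I$ is still uniform, so by (4.1) the conditional mean of $N_n(\mathbf x)$ is at most $k+Cn\delta_n^d\le Cn\delta_n^d$. For large $j$, Markov's and Chebyshev's inequalities show that, with conditional probability at least $1/2$,
$$N_n(\mathbf x)\le Cn\delta_n^d\qquad\text{and}\qquad\#\{t\in I:J_t=j\}\ge\pi_jk/2.\tag{4.2}$$

By (4.1), the whole cube lies within $\delta_n$ of $\mathbf x$. On (4.2), the numerator of $\hat\theta_n(\mathbf x)$ therefore has the form $V'\pm V$, where $V\ge\pi_jky/2$ and the sign is that of the cluster. This sign is independent of $V$, $V'$ and the event (4.2). With conditional probability at least $1/2$, the numerator is thus at least $V$ in absolute value.

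Altogether, with probability bounded away from zero as $j\to\infty$,
$$\delta_n^{-1}\|\hat\theta_n-\theta\|_\infty\ge\frac{\pi_jky}{Cn\delta_n^{d+1}}\ge\frac{n^{2\eta}}{C(\log n)^3}.$$
This proves (2.2). □

## APPENDIX

**PROOF OF LEMMA 3.3.** Suppose that $I_j$ is the $i$th child of its parent. The earlier blocks lie within the first $i-2$ children. By stationarity, the left side of (3.3) is at most $\alpha(i-2,k)\le CM^Ak^{-\kappa}$.

Any event determined by $(V_1,\dots,V_j)$ is a disjoint union of at most $q$ events $F_z\cap\{V_j=z\}$, where $F_z$ is determined by $(V_1,\dots,V_{j-1})$. By (3.3), replacing $V_j$ by an independent copy changes its probability by at most $CqM^Ak^{-\kappa}$. Make this replacement for $j=m,m-1,\dots,2$ and add the errors. □

The remaining proof uses the spectrum of the Kneser graph, computed by Lovász (1979).

**LEMMA A.1.** *Let $N\ge2k$, and join two $k$-subsets of an $N$-set when they are disjoint. This graph is regular of degree $\binom{N-k}{k}$. On the functions orthogonal to the constants, its adjacency matrix has the eigenvalues $(-1)^i\binom{N-k-i}{k-i}$, $1\le i\le k$.*

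Dividing by the degree, we see that for a uniformly chosen ordered pair $(S,S')$ of disjoint $k$-sets,
$$|\operatorname{cov}(\phi(S),\psi(S'))|\le\frac{k}{N-k}\qquad\text{whenever }0\le\phi,\psi\le1.\tag{A.1}$$

**PROOF OF LEMMA 4.1.** The value of the layer at time $t$ depends only on the variables $\omega,\Gamma,\xi$ with indices in $(t-2k,t]$. Hence $\alpha(p)=0$ for $p\ge2k$.

Let $F$ be an event determined by the layer at times $t\le0$, and $G$ an event determined by it at times $t\ge1$. Put $\omega'=(\omega_t)_{-2k<t\le0}$. Define $G^0$ in the same way as $G$, but from the layer built with $\omega'$ replaced by zeros. Then $G^0$ is independent of $F$, and it agrees with $G$ when $\omega'=0$. Therefore
$$|\operatorname{cov}(\mathbf 1_F,\mathbf 1_G)|\le P(\omega'\ne0)\le2w.$$

From now on let the layer be of type II. Two given entries of a packet lie in the same box with probability $1/N$. By symmetry, their pair of boxes is uniform on all $N^2$ pairs. So, given $\omega=(\omega_t)_{t\in\mathbb Z}$, any two values of the layer are independent with law $\nu$. This proves pairwise independence.

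For the last assertion, write
$$\operatorname{cov}(\mathbf 1_F,\mathbf 1_G)=E\operatorname{cov}(\mathbf 1_F,\mathbf 1_G\mid\omega)+\operatorname{cov}\big(P(F\mid\omega),P(G\mid\omega)\big).\tag{A.2}$$

Given $\omega$, at most one packet covers both times 0 and 1, and all other ingredients of the past and the future are independent. The conditional covariance in (A.2) is therefore either zero or the covariance of two $[0,1]$-valued functions, one of an initial segment of a packet and one of the remaining segment. Removing the cluster alternative from the law of the packet changes this covariance by at most $3/N$. Under sampling without replacement, the two segments can be generated by choosing $(S,S')$ as in (A.1) and then sampling independently from $S$ and from $S'$. The first term of (A.2) is thus at most $k/(N-k)+3/N$ in absolute value.

For the second term, note that $P(F\mid\omega)$ depends only on $(\omega_t)_{t\le0}$, and $P(G\mid\omega)$ only on $(\omega_t)_{t>-2k}$. They are independent given $\omega'$, so this term equals $\operatorname{cov}(P(F\mid\omega'),P(G\mid\omega'))$.

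The law of a packet is within $1/N+\binom k2/N\le k^2/N$ of $\nu^{\otimes k}$ in total variation. Replacing $\omega'$ by zeros affects only the starts in $(-2k,k)$, and any configuration has at most three starts there. The replacement therefore changes the conditional law of the whole layer by at most $6k^2/N$. Consequently each of $P(F\mid\omega')$ and $P(G\mid\omega')$ stays within $6k^2/N$ of a constant, and their covariance is at most $36k^4/N^2$ in absolute value. □
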